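# Asymptotically Optimal Model Storage for Wide Convex Basins via Joint Pruning and Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning on small devices relies on pruned and quantized models, and its analyses usually pay for this with an error floor. We ask how small a model can be made without exceeding a target loss, and whether another format could do better. Suppose that the models meeting the target include a convex set of Gaussian measure $\varepsilon$ in $\mathbb R^d$, and let $\beta$ be the upper $\varepsilon$-quantile of the standard normal law. For $\varepsilon\le\varepsilon_0<1/2$ and $\ln(1/\varepsilon)=o(d)$, we prove that the best format that is fixed in advance and serves every such set takes $(1+o(1))\beta\sqrt d$ nats. The lower bound covers all fixed formats. The upper bound is attained by pruning blocks of weights, quantizing the survivors, and keeping a few outliers. In the same regime we determine the worst-case number of nonzero weights, including its leading constant, and show that almost all of them can be ternary. Both constructions have randomized polynomial-time encoders, given a separation oracle and real arithmetic. In geometric terms, we determine the asymptotic logarithmic size of weak $\varepsilon$-nets for the Gaussian measure in this regime.**

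***Index Terms*—Federated learning (FL), flat minima, model pruning, quantization, weak $\varepsilon$-nets.**

## I. Introduction

Internet of Things (IoT) devices have little memory and slow links, while the models trained by federated learning (FL) keep growing. The usual response is to prune most of the weights and to store the rest in a few bits. Prakash *et al.* [1] combine both operations in an FL method called GWEP. They prove convergence to a neighborhood of a stationary point, whose size depends on how far compression moves the weights. They also identify the choice of the two compression levels as a main difficulty.

Their experiments retain most of the accuracy at 98% sparsity. A bound based on displacement cannot explain this, because a compressed model only has to be good and need not be close to the dense one. This leaves three questions. How many bits does it take to reach a given loss? How should they be divided between the mask and the values? Could a different format, such as a low-rank factorization, a sketch, or an unrestricted vector quantizer, do better?

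In this article, we answer these questions for convex sets of good models, which we call basins. In the spirit of work on flat minima [2], we measure a basin by its volume, namely its Gaussian measure $\varepsilon$. Let $\beta$ be the upper $\varepsilon$-quantile of the standard normal law, and put $B=\ln(1/\varepsilon)$ and $r=\sqrt d/\beta$. The sharp results concern the *wide regime*, in which $\varepsilon\le\varepsilon_0<1/2$ and $B=o(d)$. Our contributions are as follows.

1) We prove that, in the wide regime, a fixed format that contains a point of every basin needs $(1-o(1))\beta\sqrt d$ nats.

2) We introduce block pruning and quantization (BPQ), which attains this bound with the same leading constant. Asymptotically, it spends half of its bits on the mask and half on the values. For every $d$ and every $\varepsilon\le1/3$, we show that the optimal cost is $\Theta(\sqrt{Bd}+B)$.

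3) We prove that the worst-case number of nonzero weights in the wide regime is $(1+o(1))\beta\sqrt{d/(2\ln r)}$. This many are necessary with real-valued weights, and they suffice with ternary weights and a vanishing fraction of outliers.

4) We give randomized polynomial-time encoders for both wide-regime constructions, assuming a separation oracle and real arithmetic.

A set that meets every convex set of measure at least $\varepsilon$ is called a weak $\varepsilon$-net. Matoušek [3] showed that such nets can require $e^{\Omega(\sqrt d)}$ points for constant $\varepsilon$. To our knowledge, no upper bound subexponential in $d$ was known for the Gaussian measure. We obtain the exact leading term of the exponent for every fixed $\varepsilon<1/2$.

Section II collects preliminaries. Sections III and IV describe the model and the method. Section V states the results, and Section VI compares formats. Section VII discusses related work, and Section VIII concludes. The proofs are in the appendices, and Table I lists the notation.

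**TABLE I. Notation**

| Notation | Definition |
|---|---|
| $\gamma$ | Standard Gaussian measure, in any dimension |
| $\phi,\ \bar\Phi$ | Standard normal density and upper tail |
| $\varepsilon$ | Lower bound on the measure of a basin |
| $\beta,\ B,\ r$ | $\bar\Phi^{-1}(\varepsilon)$, $\ln(1/\varepsilon)$, $\sqrt d/\beta$ |
| $\operatorname{off}(K)$ | Offset $\bar\Phi^{-1}(\gamma(K))$ of a set $K$ |
| $n,\ J$ | Block length and number of blocks |
| $Z$ | Codebook for one block |
| $M(d,\varepsilon)$ | Size of the smallest universal format |

## II. Preliminaries

### A. Gaussian Measure

For $x\ge0$, we use the standard estimates

$$\frac{1+x}{3}\le\frac{\phi(x)}{\bar\Phi(x)}\le1+x,\qquad e^{-(1+x)^2}\le\bar\Phi(x)\le\tfrac12e^{-x^2/2}.\tag{1}$$

The ratio in (1) is the derivative of $-\ln\bar\Phi$.

The *offset* of a set $K$ is $\operatorname{off}(K)=\bar\Phi^{-1}(\gamma(K))\in[-\infty,\infty]$. Larger sets have smaller offsets. A convex set that misses the origin lies in a half-space of measure $1/2$, so its offset is nonnegative. The Neyman–Pearson lemma gives

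$$\gamma(K-x)\ge\tfrac12\quad\Longrightarrow\quad\operatorname{off}(K)\le\|x\|.\tag{2}$$

Ehrhard's inequality [4] states that convex sets $A,A'$ with finite offsets satisfy

$$\operatorname{off}\big(sA+(1-s)A'\big)\le s\operatorname{off}(A)+(1-s)\operatorname{off}(A'),\qquad 0\le s\le1.\tag{3}$$

For convex $K\subseteq\mathbb R^n\times\mathbb R^m$, write $K_x=\{y:(x,y)\in K\}$. A convex set of measure one is the whole space. Together with (3), this shows that $\{x:\gamma(K_x)>c\}$ is convex for every $c\ge0$. We allow $m=0$, where $\mathbb R^0$ is a single point of measure one.

### B. Pruning

We divide the weights into $J=\lceil d/n\rceil$ blocks of length $n$. Pruning a block sets it to zero, and $n=1$ is unstructured pruning. If $n$ does not divide $d$, we replace $K$ by $K\times\mathbb R^{nJ-d}$ and discard the extra coordinates at the end.

### C. Quantization

A *$(t,\omega)$-codebook* is a finite set $Z\subset\mathbb R^n$ such that

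$$\|z\|\le t\ \text{ for all }z\in Z,\qquad\max_{z\in Z}\langle a,z\rangle\ge\omega\|a\|\ \text{ for all }a\in\mathbb R^n.\tag{4}$$

For $n=1$, the set $\{-t,t\}$ is a $(t,t)$-codebook. With pruning, it gives ternary weights.

Outliers use finer levels. For $l\ge1$, the set $G_l=\{\bar\Phi^{-1}(i2^{-l}):0<i<2^l\}$ cuts the line into $2^l$ cells of equal measure. Let $\rho_l$ send each cell to one of its finite endpoints, and apply it to vectors coordinatewise. An *outlier block of precision $l$* is an element of $G_l^n$ and takes $nl$ bits.

## III. System Model

A server and $N$ clients share the loss $f(w)=\frac1N\sum_{i=1}^Nf_i(w)$ on $\mathbb R^d$. Fix a target loss $\ell$ and a weight scale $\sigma>0$ known to all parties. A *basin* is a convex set

$$K\subseteq\{x:f(\sigma x)\le\ell\}.$$

If $f$ is convex, the whole sublevel set is a basin. For other losses, our upper bounds apply to any convex part of it.

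A *format* is a finite set $\mathcal F\subset\mathbb R^d$, consisting of the models that a device can decode, in units of $\sigma$. Its cost is $\ln|\mathcal F|$ nats. Every scheme with a fixed decoder and bounded message length defines a format. We call $\mathcal F$ *universal* if it meets every convex $K$ with $\gamma(K)\ge\varepsilon$. A universal format can be installed before any data are seen, and it reaches the target loss with no error floor. Let $M(d,\varepsilon)$ be the smallest size of a universal format.

*Example 1:* Let $f$ be convex. Suppose that adding $N(0,\sigma^2I)$ noise to a trained model $w^*$ keeps the loss at most $\ell$ with probability at least $1/2$. By (2), we may take $\beta=\|w^*\|/\sigma$.

*Example 2:* Suppose that a unit vector separates $m\ge2$ labeled unit vectors with margin $\mu$. The linear classifiers that label all of them correctly form a convex set. A union bound and (2), with $\sigma=\mu/\sqrt{2\ln m}$, allow $\beta=\sqrt{2\ln m}/\mu$.

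## IV. Model Compression With BPQ

BPQ fixes one block at a time. Its state is the convex set of all ways to complete the blocks already fixed to a point of the basin.

**Algorithm 1** Block Pruning and Quantization (BPQ)

**Parameters:** a $(t,\omega)$-codebook $Z$ with $\omega>1$, and $\eta\in(0,1]$. Put $p=\bar\Phi(t)$ and $\kappa=p/(10^4n)$.

Start with $A=K$. For $j=J,J-1,\ldots,1$:

1. If $0\in A$, prune all remaining blocks and stop.
2. Put $b=\operatorname{off}(A)$ and $\delta=(j-1+\eta J)^{-1/2}$. Choose the value $z$ of the next block by the first rule that applies.
   - **(P)** Take $z=0$ if $\operatorname{off}(A_0)\le b\sqrt{1+\delta^2}$.
   - **(Q)** Take $z\in Z$ with $\operatorname{off}(A_z)\le b-(\omega-1)\delta$.
   - **(O)** Take $l\ge1$ and $z\in G_l^n$ with $\gamma(A_z)>e^{\kappa l}\gamma(A)$.
3. Replace $A$ by $A_z$.

*Pruning:* A block is removed when this costs little offset. The tolerance grows as fewer blocks remain, which is what produces the sharp constant.

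*Quantization:* If pruning is costly, the offset of the section has a significant slope at the origin. A codeword aligned with this slope lowers the offset, unless the offset bends upward before the codeword is reached.

*Outliers:* A bend of that size forces the sections to differ appreciably in measure. Some finer value then gains measure in proportion to its number of bits.

## V. Storage Analysis

We first show that one of the three rules always applies. We then bound how often each is used and compare the result with every other format.

*Assumption 1:* The set $K\subseteq\mathbb R^d$ is convex, and $\gamma(K)\ge\varepsilon=\bar\Phi(\beta)$ with $\beta>0$.

*Assumption 2 (Wide Regime):* We have $\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1/2$, and $r\to\infty$.

Given the first condition, the second is equivalent to $B=o(d)$. All $o(1)$ terms below are bounded in terms of $r$ and $\varepsilon_0$ alone.

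In the first two lemmas, $A\subseteq\mathbb R^n\times\mathbb R^m$ is convex, $0\le b=\operatorname{off}(A)<\infty$, and $Z,p,\kappa$ are as in Algorithm 1. Put

$$h(x)=\frac{\gamma(A_x)}{\gamma(A)},\qquad D=\int(1-h)_+\,d\gamma=\int(h-1)_+\,d\gamma.$$

*Lemma 1 (Outliers):* Suppose that $D\ge p/1000$, and let $X$ have law $h\,d\gamma$. With probability at least $n\kappa$, there is an $l\ge1$ such that $z=\rho_l(X)$ satisfies (O).

*Proof:* See Appendix A. ∎

*Lemma 2 (Prune or Quantize):* Suppose that $D<p/1000$. Then, for every $\delta>0$, rule (P) or rule (Q) applies.

*Proof:* See Appendix B. ∎

These lemmas give a bound that holds in every dimension.

*Lemma 3 (Budget):* Under Assumption 1, Algorithm 1 returns a point of $K$. It has at most $k$ quantized blocks, and the precisions of its outlier blocks sum to at most $E$, where

$$k=1+\frac{\beta\sqrt{(1+\eta)J}}{\omega-1},\qquad E=\frac{2\cdot10^4\,n(1+\beta)^2}{\eta^2\,\bar\Phi(t)}.\tag{5}$$

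*Proof:* See Appendix C. ∎

*Lemma 4 (Converse for All Formats):* Let $d\ge2$ and $\beta>0$. Suppose that a nonempty format satisfies

$$\ln|\mathcal F|\le\beta\sqrt{d-2}-\tfrac12\beta^2-\tfrac12\ln d-1.\tag{6}$$

Then there are a compact convex set $K$ disjoint from $\mathcal F$ and a point $x^*$ with $\|x^*\|=\beta$ and $\gamma(K-x^*)\ge1/2$. In particular, $\gamma(K)\ge\bar\Phi(\beta)$.

*Proof:* See Appendix D. ∎

***Theorem 1 (Optimal Storage):*** *Under Assumption 2,*

$$\ln M(d,\varepsilon)=(1+o(1))\,\sqrt d\;\bar\Phi^{-1}(\varepsilon),$$

*and a BPQ format attains this cost. Moreover, for all $d\ge1$ and $0<\varepsilon\le1/3$,*

$$\ln M(d,\varepsilon)=\Theta\big(\sqrt{Bd}+B\big),$$

*with absolute constants.*

*Proof:* See Appendix E. ∎

***Theorem 2 (Optimal Sparsity):*** *Let Assumption 2 hold, and put $k^*=\beta\sqrt{d/(2\ln r)}$.*

1) *Every set satisfying Assumption 1 contains a point with at most $(1+o(1))k^*$ nonzero coordinates. All but $o(k^*)$ of them equal $\pm t$, where $t$ depends only on $r$. The remaining values take $o(k^*)$ bits in total.*

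2) *Some set satisfying Assumption 1 has at least $(1-o(1))k^*$ nonzero coordinates at each of its points.*

*Proof:* See Appendix F. ∎

***Theorem 3 (Encoding):*** *Let Assumptions 1 and 2 hold, and let $K$ be closed and given by a separation oracle. A point of $K$ in the format of Theorem 1, or a point as in part 1) of Theorem 2, can be found with probability at least $1-2^{-d}$. The algorithm uses $\operatorname{poly}(d)$ oracle calls and real-number operations, where evaluations of $\bar\Phi$ and its inverse count as operations.*

*Proof:* See Appendix G. ∎

*Remark 1:* The set in Lemma 4 is the set of minimizers of the smooth convex loss $\operatorname{dist}(x,K)^2$, and it is of the type in Example 1. The lower bound therefore persists for smooth losses with a noise-tolerant minimizer.

*Remark 2:* For convex $f$, the aggregated value and subgradient of the clients' losses provide a separation oracle. The encoder queries this oracle at uncompressed points. Our results thus concern the storage and delivery of a model. They do not assert convergence of GWEP, or of training carried out entirely in compressed form.

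## VI. Performance Comparison

The comparison in this section is analytical and assumes the wide regime. The lower-order terms in our bounds decay slowly, and we have not tuned them for practical sizes.

### A. Choice of Compression Levels

The format of Theorem 1 keeps about $\beta\sqrt d/(2\ln r)$ blocks. Each costs about $\ln r$ nats for its position and $\ln r$ nats for its value. The outliers have negligible cost. An even division between mask and values is therefore asymptotically optimal.

The format of Theorem 2 minimizes the number of nonzero weights instead. Storing its mask as an arbitrary subset costs a factor of about $\sqrt{(\ln r)/2}$ more than the optimum. Table II summarizes the leading terms.

**TABLE II. Storage Cost**

| Format | Basins served | Nats |
|---|---|---|
| Any fixed format (lower bound) | All | $\beta\sqrt d$ |
| BPQ | All | $\beta\sqrt d$ |
| Unstructured ternary with outliers | All | $\beta\sqrt{(d\ln r)/2}$ |
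| Random Gaussian codebook | One fixed in advance, with constant probability | $B+O(1)$ |

### B. Price of Universality

In Example 1, put $\mathrm{SNR}=\|w^*\|^2/(d\sigma^2)=r^{-2}$. The optimal universal cost is then $\sqrt{\mathrm{SNR}}$ nats per weight, to leading order. The fraction of weights that must be kept in the worst case is at most $(1+o(1))\sqrt{\mathrm{SNR}/\ln(1/\mathrm{SNR})}$.

The order of the quantifiers matters. About $1/\varepsilon$ independent Gaussian vectors are likely to meet any one basin, which is the principle of minimal random coding [5]. For large $\beta$, this costs only about $\mathrm{SNR}/2$ nats per weight, although the resulting models are dense and direct search takes about $e^B$ trials. The basin in Lemma 4 depends on the format and may involve as many constraints as the format has points. In contrast, the lower bound of Theorem 2 uses one explicit loss with $d$ terms.

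## VII. Related Work

Several works relate compression to the shape of the loss. Zhang *et al.* [6] estimate pruning limits from quadratic sublevel sets, using the kinematic formula for randomly rotated subspaces. Chee *et al.* [7] use discrepancy theory to round almost all weights when the gradients have approximately low rank. El Cheairi *et al.* [8] prove pruning and quantization bounds for wide multilayer perceptrons. Zhou *et al.* [9] go in the other direction and derive PAC-Bayes bounds from compressed models. Our question is instead how pruning and quantization compare with every possible format.

Partial coloring theorems find points with many coordinates equal to $\pm1$ in symmetric convex sets of large Gaussian measure [10], [11]. Coordinate projections of symmetric convex bodies are studied in [12]. The classical pigeonhole argument already gives $O(\sqrt{Bd})$ nonzero weights in our setting. One conditions on the magnitudes, applies Kleitman's diameter theorem [13] to the signs, and takes a midpoint. This produces real values that depend on the basin, so it gives no finite format. Theorem 2 improves the count by a factor of order $\sqrt{\ln r}$, identifies the constant, and quantizes the values.

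Weak $\varepsilon$-nets exist for every probability measure [14], but the general upper bounds are at least exponential in $d$ [15]. Nets for the uniform measure on a cube have been studied in fixed dimension [16]. The construction in Lemma 4, a random half-space from which the remaining net points are cut away, follows Matoušek's argument for the sphere [3]. We adapt it to the Gaussian measure and evaluate it with the sharp constant.

Ehrhard's inequality was used to track a convex body through successive rounding decisions by Banaszczyk [17]. Block codebooks come from product quantization [18], and greedy encoding with many small random codebooks appears in sparse regression codes [19]. Normal quantile levels [20] and separately stored outliers [21] are established practical devices. The main new ingredients here are Lemma 2 and the potential in Appendix C, which together match the converse.

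## VIII. Conclusion

For wide convex basins, joint pruning and quantization is asymptotically as compact as any format fixed in advance. The optimal cost is $(1+o(1))\sqrt d\,\bar\Phi^{-1}(\varepsilon)$ nats, and a polynomial-time oracle algorithm attains it. When the aim is to minimize the number of nonzero weights, ternary quantization with a few outliers has no leading-order cost in the worst case. The exact constant when $B$ is proportional to $d$ remains open, as does an encoder that evaluates only compressed models.

## Appendix A: Proof of Lemma 1

For $l\ge1$, the set $U_l=\{h>e^{\kappa l}\}$ is convex. Let

$$W_l=\{x\in U_l:\rho_l(x)\notin U_l\}.$$

Round the coordinates of a standard Gaussian vector one at a time. Given the other coordinates, the values of the current coordinate that keep the point in $U_l$ form an interval. Up to a null set, rounding can leave this interval only from its first or last cell. Hence $\gamma(W_l)\le2n2^{-l}$.

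Let $F$ be the set of $x$ with $h(x)>1$ for which no $\rho_l(x)$ satisfies (O). If $x\in F$ and $e^{\kappa l}<h(x)\le e^{\kappa(l+1)}$, then $l=0$ or $x\in W_l$. Since $\kappa\le10^{-4}$,

$$\int_F(h-1)\,d\gamma\le\sum_{l\ge0}2n2^{-l}\big(e^{\kappa(l+1)}-1\big)=\frac{8n(e^\kappa-1)}{2-e^\kappa}\le9n\kappa.$$

By hypothesis, $D\ge10n\kappa$. The probability of success is therefore at least

$$\int_{\{h>1\}\setminus F}h\,d\gamma\ge D-9n\kappa\ge n\kappa.\qquad∎$$

## Appendix B: Proof of Lemma 2

Suppose that (P) fails, and write $u(x)=\operatorname{off}(A_x)$.

*Step 1: The slope at the origin exceeds $\delta$.* The origin is interior to the convex set $U=\{h>0\}$. Otherwise $h$ would vanish on a half-space of measure $1/2$, giving $D\ge1/2$.

No section has measure one. Indeed, such a section would be all of $\mathbb R^m$. Since the origin is interior to $U$, convexity would then give $A_0=\mathbb R^m$, and (P) would hold.

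By (3), $u$ is therefore a convex function with values in $(-\infty,\infty]$ that is finite near the origin. Choosing a subgradient there, we write

$$u(x)=u_0-\langle a,x\rangle+V(x),$$

where $V$ is convex, $V\ge0$, and $V(0)=0$. Since $\int\bar\Phi(u)\,d\gamma=\bar\Phi(b)$,

$$\Delta:=\int\big[\bar\Phi(u_0-\langle a,x\rangle)-\bar\Phi(u(x))\big]\,d\gamma(x)=\bar\Phi\Big(\frac{u_0}{\sqrt{1+\|a\|^2}}\Big)-\bar\Phi(b).\tag{7}$$

The integrand is nonnegative. Together with the failure of (P), this gives

$$b\sqrt{1+\delta^2}<u_0\le b\sqrt{1+\|a\|^2}.\tag{8}$$

In particular, $\|a\|>\delta$.

*Step 2: The slope is small.* Put $\alpha=(1+b)\|a\|$. The half-space $\{\langle a,x\rangle\le-\|a\|\}$ has measure $\bar\Phi(1)>0.15$. On it we have $u\ge b+\|a\|$, so $h\le e^{-\alpha/3}$ by (1). Thus

$$0.15\,(1-e^{-\alpha/3})\le D<p/1000,$$

which implies $\alpha<p/40$. By (8),

$$0\le u_0-b\le\tfrac12b\|a\|^2\le\tfrac12\|a\|.\tag{9}$$

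Let $b'=b/\sqrt{1+\|a\|^2}$. Since $u_0\ge b$, (7) gives

$$\Delta\le(b-b')\phi(b')\le\tfrac12b\|a\|^2e^{\alpha^2/2}\phi(b)\le\frac p{40}\|a\|\phi(b).\tag{10}$$

*Step 3: The function $u$ bends little on the codebook.* We claim that $V(z)<\|a\|/2$ whenever $\|z\|\le t$. Suppose not. The convex set $\{V<\|a\|/2\}$ then misses $z$. Hence $V\ge\|a\|/2$ on an open half-space whose boundary passes through $z$. This half-space has measure at least $p$.

Remove from it the points with $|\langle a,x\rangle|>1/(1+b)$. By Chebyshev's inequality, they have measure at most $\alpha^2\le p/2$. For each remaining $x$, (9) and $\|a\|\le1/(1+b)$ show that the interval

$$\big[u_0-\langle a,x\rangle,\ u_0-\langle a,x\rangle+\|a\|/2\big]$$

lies within $2/(1+b)$ of $b$. On this interval,

$$\phi\ge\phi(b)\exp\Big(-\frac{2b}{1+b}-\frac2{(1+b)^2}\Big)\ge e^{-2}\phi(b).$$

The integral in (7) is consequently at least

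$$\frac p2\cdot\frac{\|a\|}2\,e^{-2}\phi(b)>\frac p{30}\|a\|\phi(b).$$

This contradicts (10) and proves the claim.

Finally, (4) provides $z\in Z$ with $\langle a,z\rangle\ge\omega\|a\|$. By (9) and the claim,

$$u(z)\le b+\tfrac12\|a\|-\omega\|a\|+\tfrac12\|a\|\le b-(\omega-1)\delta.$$

This is (Q). ∎

## Appendix C: Proof of Lemma 3

Whenever the algorithm continues, $0\notin A$, so $\operatorname{off}(A)\ge0$. Lemmas 1 and 2 show that a rule applies, and each rule leaves a section of positive measure. If the algorithm fixes all $J$ blocks, the final section is a nonempty subset of $\mathbb R^0$. The output thus belongs to $K$, whether or not the algorithm stops early.

Let $b_j$ be the offset when $j$ blocks remain, and define the potential

$$P_j=b_j\sqrt{j+\eta J}.$$

The value of $\delta$ at this step satisfies

$$\sqrt{1+\delta^2}\,\sqrt{j-1+\eta J}=\sqrt{j+\eta J}.$$

Rules (P) and (O) therefore give $P_{j-1}\le P_j$, and rule (Q) gives $P_{j-1}\le P_j-(\omega-1)$. The potential starts at no more than $\beta\sqrt{(1+\eta)J}$ and is nonnegative before each step. Hence (Q) is used at most $k$ times.

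The same argument shows that every offset visited is at most $\bar b=\beta\sqrt{2/\eta}$. Now consider $\ln\gamma(A)$. It starts at no less than $-(1+\beta)^2$ and never exceeds zero. Rule (Q) increases it. By (1), a use of (P) decreases it by at most

$$\frac{(1+\bar b)\,\bar b\,\delta^2}{2}\le\frac{(1+\bar b)^2}{2\eta J}\le\frac{(1+\beta)^2}{\eta^2J}.$$

An outlier of precision $l$ increases it by at least $\kappa l$. Summing over the steps gives $\kappa\sum l\le2(1+\beta)^2/\eta^2$, so $\sum l\le E$. ∎

## Appendix D: Proof of Lemma 4

Put $b=\beta-d^{-1/2}$, which is positive by (6). Let $v$ be a uniformly random unit vector, and let $z_\perp$ be the component of $z$ orthogonal to $v$. Define $\mathcal F_v=\{z\in\mathcal F:\langle v,z\rangle>b\}$ and

$$K_v=\big\{x:\langle v,x\rangle>b,\ \ \langle z_\perp,x\rangle<\|z_\perp\|^2\ \text{ for all }z\in\mathcal F_v\big\}.$$

This set is open, convex, and disjoint from $\mathcal F$. Almost surely, $z_\perp\ne0$ for all $z\in\mathcal F_v$. The components of a Gaussian vector along $v$ and orthogonal to $v$ are independent, so

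$$\gamma(K_v-\beta v)\ge\bar\Phi(-d^{-1/2})\,(1-S_v),\qquad S_v=\sum_{z\in\mathcal F_v}\bar\Phi(\|z_\perp\|).\tag{11}$$

Fix $z\ne0$. The pair $(\langle v,z\rangle,\|z_\perp\|)$ is distributed as a positive multiple of $(g,\chi)$, where $g$ is standard normal and $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^{d-1}$. If $z\in\mathcal F_v$, then $g>0$ and $\|z_\perp\|>b\chi/g$. By (1), the expected contribution of $z$ to $S_v$ is at most

$$\tfrac14\,\mathbb E\,e^{-b^2\chi^2/(2g^2)}=\tfrac14\,\mathbb E\,e^{-b\chi}\le\tfrac14\,e^{b^2/2-b\sqrt{d-2}}.$$

The equality uses the classical integral $\mathbb E\,e^{-y^2/(2g^2)}=e^{-|y|}$. The inequality uses two standard facts [22] about a 1-Lipschitz function $Y$ of a standard Gaussian vector:

$$\mathbb E\,e^{s(Y-\mathbb EY)}\le e^{s^2/2},\qquad\operatorname{Var}Y\le1.$$

The second of these gives $\mathbb E\chi\ge\sqrt{d-2}$.

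By (6), $\mathbb ES_v\le1/(4\sqrt d)$. Choose $v$ with $S_v\le1/(4\sqrt d)$ for which (11) holds. With $y=d^{-1/2}\le1$,

$$\gamma(K_v-\beta v)\ge\big(\tfrac12+0.34y\big)\big(1-\tfrac y4\big)>\tfrac12.$$

Take $x^*=\beta v$, and let $K$ be a sufficiently large compact convex subset of $K_v$. The last assertion follows from (2). ∎

## Appendix E: Proof of Theorem 1

Under Assumption 2, $\beta$ is bounded below by a positive constant and $\beta=o(\sqrt d)$. Lemma 4 therefore gives $\ln M\ge(1-o(1))\beta\sqrt d$.

*Parameters.* For the upper bound, put

$$\Lambda=\ln r,\qquad t=\sqrt{2\Lambda-2\sqrt\Lambda},\qquad\eta=1/\Lambda,\qquad n=\lceil\Lambda^{3/2}\rceil.\tag{12}$$

*Codebook.* Let $s=\sqrt{2\Lambda}$ and $R=\sqrt{n+(s+1)^2}$. Draw

$$\big\lceil2n^2\ln(3R)/\phi(s+1)\big\rceil$$

independent standard Gaussian vectors in $\mathbb R^n$, and keep those of norm at most $R$.

Fix a unit vector $e$. A draw has its component along $e$ in $[s,s+1]$ with probability at least $\phi(s+1)$. Independently, its orthogonal part has squared norm at most $n$ with probability at least $1/n$, by Markov's inequality. Thus, except with probability $(3R)^{-2n}$, some kept vector has inner product at least $s$ with $e$.

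The unit sphere has a $1/R$-net of at most $(3R)^n$ points. By a union bound, there is an outcome in which every unit vector has inner product at least $s-1$ with a kept vector. Scaling by $t/R$ gives a $(t,\omega)$-codebook $Z$ with

$$\omega=\frac{t(s-1)}R=(1+o(1))\frac{2\Lambda}{\sqrt n}\to\infty,\qquad\ln|Z|\le(1+o(1))\Lambda.$$

This codebook is fixed once and is part of the format.

*Counting.* Since $d=\beta^2r^2$, we have $J=(1+o(1))d/n$. By (1),

$$\bar\Phi(t)\ge\frac{e^{\sqrt\Lambda}}{\sqrt{2\pi}\,(1+t)\,r}.$$

Substituting in (5) and using $\beta^2r=\beta\sqrt d$, we obtain

$$k=(1+o(1))\frac{\beta\sqrt d}{2\Lambda},\qquad E\le\beta\sqrt d\,\Lambda^{O(1)}e^{-\sqrt\Lambda}.\tag{13}$$

Let $\mathcal F$ consist of all vectors with at most $k'=k+1$ quantized blocks, outlier blocks of total precision at most $E'=3E$, and zero blocks elsewhere. The extra room is used in Appendix G. By Lemma 3, $\mathcal F$ is universal.

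For large $r$, we have $k'\le J$. The quantized blocks can then be chosen in at most $(eJ|Z|/k')^{k'}$ ways. The precisions can be assigned to the $J$ blocks in at most $(e(1+J/E'))^{E'}$ ways, and the outlier values in at most $2^{nE'}$ ways. Hence

$$\ln|\mathcal F|\le k'\ln\frac{eJ}{k'}+k'\ln|Z|+E'\Big(n+1+\ln\big(1+J/E'\big)\Big).$$

Here $\ln(eJ/k')=(1+o(1))\Lambda$ and $J/E'\le r^2$. By (13), each of the first two terms is at most $(1/2+o(1))\beta\sqrt d$, and the third is $o(\beta\sqrt d)$. This proves the first assertion.

*All parameter values.* Let $\varepsilon\le1/3$. Then $\beta^2=\Theta(B)$ by (1). If $r$ exceeds a large absolute constant $r_0$, the first assertion gives $\ln M=\Theta(\sqrt{Bd})$, and $B=O(\sqrt{Bd})$.

If $r\le r_0$, then $d=O(B)$. Apply Lemma 3 with $n=1$, $Z=\{-2,2\}$, and $\eta=1$. This gives $E=O(B)$ and a universal format of size at most $3^d2^{d+E}2^E=e^{O(B)}$. Conversely, there are $\lfloor1/\varepsilon\rfloor$ disjoint slabs of measure $\varepsilon$, so $\ln M\ge B/2$. ∎

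## Appendix F: Proof of Theorem 2

For part 1), apply Lemma 3 with $n=1$ and $Z=\{-t,t\}$, taking $t$ and $\eta$ from (12). Then

$$k=1+\frac{\beta\sqrt{(1+\eta)d}}{t-1}=(1+o(1))k^*.$$

The estimate for $E$ in (13) still holds, so $E=o(k^*)$. Each outlier has precision at least one. Thus $E$ bounds both the number of outliers and the total number of bits in their values.

For part 2), put $\zeta=\Lambda^{-1/4}$ and $q=1+\sqrt{2\Lambda}$, and define

$$K=\Big\{x:\sum_{i=1}^d\min(x_i,q)\ge(1-2\zeta)\beta\sqrt d\Big\}.$$

This set is convex. A zero coordinate contributes nothing to the sum, and any other coordinate contributes at most $q$. Every point of $K$ therefore has at least $(1-2\zeta)\beta\sqrt d/q=(1-o(1))k^*$ nonzero coordinates.

It remains to bound $\gamma(K)$. Write a standard Gaussian vector as $x=y\mathbf 1/\sqrt d+x'$, where $y$ is standard normal and independent of $x'\perp\mathbf 1$. The sum defining $K$ is nondecreasing in $y$. Put $b=(1-\zeta)\beta\le\sqrt d$. For $y\ge b$, the sum is at least $b\sqrt d-S$, where

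$$S=\sum_{i=1}^d\big(x_i'-\sqrt{2\Lambda}\big)_+.$$

Each $x_i'$ is a centered Gaussian variable of variance at most one. The estimate $\mathbb E(g-s)_+\le\phi(s)/s^2$ for a standard normal $g$ gives

$$\mathbb ES\le\frac d{r\Lambda}=\frac{\beta\sqrt d}\Lambda.$$

By Markov's inequality, $S\le\zeta\beta\sqrt d$ with probability at least $1-\zeta^3$. Independence and (1) now yield

$$\gamma(K)\ge(1-\zeta^3)\bar\Phi(b)\ge(1-\zeta^3)e^{\zeta\beta/3}\varepsilon\ge\varepsilon$$

for all sufficiently large $r$. ∎

## Appendix G: Proof of Theorem 3

We use two standard algorithms for a convex set that is given by a separation oracle and lies in a ball of radius $\operatorname{poly}(d)$.

1) The ellipsoid method [23] either certifies that the volume is below $e^{-10d}$ or finds an inscribed ball of radius $e^{-\operatorname{poly}(d)}$. It runs in polynomial time.

2) Given such a ball, log-concave integration and sampling [24] estimate the Gaussian measure to relative error $\xi$ and sample the restricted Gaussian to total variation error $\xi$. They run in time $\operatorname{poly}(d,1/\xi)$. Taking medians makes the failure probability of an estimate exponentially small.

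Every section inherits a separation oracle from $K$. Intersecting it with a ball of radius $d$ changes its measure by only $e^{-\Omega(d^2)}$, and Gaussian measure never exceeds volume. With $\xi=d^{-3}$, we can therefore estimate any offset, truncated to $[-1,2\sqrt d]$, to within $\xi$. We can do the same for any logarithmic measure, truncated below at $-9d$.

Use the parameters of Appendix E or F. For large $r$, they satisfy

$$|Z|\le d,\qquad\kappa\ge1/d,\qquad\delta\le1,\qquad(\omega-1)\delta\le1,\qquad\bar b=o(\sqrt d).$$

Run Algorithm 1, testing $0\in A$ exactly with the oracle. Accept (P) or (Q) when the estimates satisfy the corresponding inequality up to $3\xi$. As long as the current offset is at most $\bar b+1$, every valid choice passes this test, and every accepted choice is valid up to $6\xi$.

If neither rule is accepted, Lemma 2 gives $D\ge p/1000$. Draw polynomially many samples from the Gaussian restricted to $A$, and round their first blocks at every precision $l\le10d/\kappa$. Larger precisions cannot satisfy (O), because $h\le e^{10d}$. By Lemma 1, some candidate satisfies (O), except with exponentially small probability. Accept any candidate whose estimated gain in $\ln\gamma(A)$ exceeds $3\kappa l/4$. A candidate satisfying (O) passes this test, and an accepted candidate has true gain at least $\kappa l/2$.

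Now repeat the accounting of Appendix C. The errors add at most $6\xi J\sqrt{2J}=o(1)$ to the potential. By induction, all offsets remain at most $\bar b+o(1)$, and (Q) is used at most $k+1$ times. The errors in $\ln\gamma(A)$ total $O(\xi J\sqrt d)=o(1)$. Halving the gain of (O) therefore leaves a total precision of at most $(2+o(1))E\le3E$.

The output thus lies in $K$ and meets the required bounds. The algorithm makes polynomially many estimates and draws. Enough repetitions bring the total failure probability below $2^{-d}$. ∎
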